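# Intuitionistic modal logics: lower bounds for introspective knowledge

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In [1], Balbiani axiomatizes the intuitionistic epistemic logic $\mathbf L_{\mathbf{par}}$ of frames whose accessibility relations are equivalence relations, and its extension $\mathbf L^{\mathbf D}_{\mathbf{par}}$ with distributed knowledge. No confluence condition ties these relations to the intuitionistic preorder, and introspection is not valid. The conclusion of [1] conjectures that the logics of that article are decidable. It also proposes to add positive or negative introspection, and conjectures a class of frames for each resulting system.

It is natural to ask what this addition costs. Without introspection, a routine translation puts both logics in ExpTime (Proposition 10). The decidability results of Balbiani and Gencer for one agent, as surveyed in [7], cover the axioms T and B but not the axiom 4. Gao and Olivetti [4] give an ExpSpace upper bound for the non-introspective logic FIK. For the introspective systems of [1], we know of no published lower bound beyond those inherited from intuitionistic propositional logic and classical epistemic logic.

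The closest lower bounds concern classical two-dimensional logics. Göller, Jung and Lohrey [5] show that products such as $\mathbf K\times\mathbf K$ are not elementary. Hertling and Krommes [6] show that $\mathbf{S4}\times\mathbf{S5}$ and the logic of subset spaces are ExpSpace-hard. We borrow the nested counters of Stockmeyer [9] and, as in [6], the simulation of alternating exponential time. The proofs in [5,6] rely on confluence, which is unavailable here. In its place we use a weak interpolation property, the existence of *links*, which introspection forces.

Our main results are the following (Propositions 11 and 12).

- With distributed knowledge and at least three agents, the introspective logic is **Tower-hard**, hence not elementary. The size of its smallest countermodels has no elementary bound.
- With one agent or more, with or without distributed knowledge, the introspective logic is **ExpSpace-hard**. Some formulas need doubly exponential countermodels.

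Both results hold for formulas without diamonds. They apply to the introspective systems proposed in [1] and to the logics of the frame classes conjectured there. We prove no upper bound for these logics.

## 2 Syntax

**Formulas.** Let $\mathbf{Ag}$ be a fixed finite nonempty set of *agents*. A *group* is a nonempty subset of $\mathbf{Ag}$. *Formulas* are given by
$$A::=p\mid A\to A\mid\top\mid\bot\mid A\vee A\mid A\wedge A\mid[\alpha]A\mid\langle\alpha\rangle A,$$
where $p$ is an atom and $\alpha$ is a group. We write $\neg A$ for $A\to\bot$. A *box formula* is a formula in which no $\langle\alpha\rangle$ occurs.

## 3 Relational semantics

**Frames and models.** A *frame* $(W,\le,R)$ consists of a preorder $\le$ on a nonempty set of *states* and a binary relation $R(\alpha)$ for each group $\alpha$. It is

- a *partition* if every $R(\alpha)$ is an equivalence relation;
- *prestandard* if $R(\alpha\cup\beta)\subseteq R(\alpha)\cap R(\beta)$ for all $\alpha,\beta$;
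- *standard* if equality holds in all these inclusions.

A *model* adds a valuation by $\le$-upward closed sets. The propositional connectives have their intuitionistic meaning. Composing relations from left to right, we set

- $s\models[\alpha]A$ iff $t\models A$ whenever $s\,({\le}\circ R(\alpha))\,t$;
- $s\models\langle\alpha\rangle A$ iff $t\models A$ for some $t$ with $s\,({\ge}\circ R(\alpha))\,t$.

Truth is preserved along $\le$. A state $s$ *refutes* $A$ if $s\not\models A$. We write $\mathtt{Log}(\mathcal C)$ for the set of formulas valid in a class $\mathcal C$, and $\mathcal C^{\mathbf{sta}}$ for the standard frames in $\mathcal C$.

**Introspective partitions.** A partition is *introspective* if, for all $\alpha$,
$$R(\alpha)\circ{\le}\circ R(\alpha)\ \subseteq\ {\le}\circ R(\alpha)\circ{\le}.$$
Let $\mathcal C_{\mathbf{int}}$ be the class of these partitions. Since $R(\alpha)$ is symmetric, every frame condition conjectured in [1] is this inclusion or the same inclusion between the converse relations. So the conjectured classes are $\mathcal C_{\mathbf{int}}$ and $\mathcal C_{\mathbf{int}}^{\mathbf{sta}}$.

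Let $\mathcal C_{\mathbf{fc}}$ be the class of *forward confluent* partitions, those with ${\ge}\circ R(\alpha)\subseteq R(\alpha)\circ{\ge}$ for all $\alpha$. Taking converses gives $R(\alpha)\circ{\le}\subseteq{\le}\circ R(\alpha)$, so $\mathcal C_{\mathbf{fc}}\subseteq\mathcal C_{\mathbf{int}}$.

**Linked models.** A *linked model* is a model $(W,\le,Q,V)$ in which every $Q(\alpha)$ is a preorder containing $\le$ and, writing $E(\alpha)=Q(\alpha)\cap Q(\alpha)^{-1}$,
$$s\,Q(\alpha)\,t\quad\text{implies}\quad s\le s'\ E(\alpha)\ t'\le t\ \text{ for some }s',t'.$$
We call $(s',t')$ a *link* from $s$ to $t$. The state $s'$ satisfies everything that $s$ satisfies, and $t'$ refutes everything that $t$ refutes.

Only box formulas are evaluated in linked models. There, $[\alpha]A$ holds at $s$ iff $A$ holds at all $Q(\alpha)$-successors of $s$, so its truth is preserved along $Q(\alpha)$. A linked model is *nested* if $\alpha\subseteq\beta$ implies $Q(\beta)\subseteq Q(\alpha)$.

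**Proposition 1.** *In a model on an introspective partition, let $Q(\alpha)={\le}\circ R(\alpha)\circ{\le}$. This gives a linked model in which the same box formulas hold at each state. It is nested if the partition is prestandard.*

*Proof.* The relation $Q(\alpha)$ contains $\le$ by reflexivity of $R(\alpha)$, and it is transitive by introspectivity. Links exist because $R(\alpha)\subseteq E(\alpha)$. The truth conditions for $[\alpha]$ agree because truth is preserved along $\le$. The last assertion is immediate. ∎

## 4 Axiomatization and canonical model construction

**Logics.** We keep the numbering of [1]. The logic $\mathbf L_{\mathbf{par}}$ extends intuitionistic propositional logic by the axioms

- (A1) $[\alpha]p\wedge[\alpha]q\to[\alpha](p\wedge q)$, (A2) $\langle\alpha\rangle(p\vee q)\to\langle\alpha\rangle p\vee\langle\alpha\rangle q$,
- (A3) $[\alpha]\top$, (A4) $\neg\langle\alpha\rangle\bot$,
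- (A5) $[\alpha](p\vee q)\to((\langle\alpha\rangle p\to[\alpha]q)\to[\alpha]q)$,
- (A8) $[\alpha]p\to p$, (A9) $p\to\langle\alpha\rangle p$,
- (A10) $p\to[\alpha]\langle\alpha\rangle p$, (A11) $\langle\alpha\rangle[\alpha]p\to p$.

Its rules are modus ponens, substitution, monotonicity of $[\alpha]$ and $\langle\alpha\rangle$, and the rule from $\langle\alpha\rangle A\to B\vee[\alpha](A\to C)$ to $\langle\alpha\rangle A\to B\vee\langle\alpha\rangle C$. The superscript $\mathbf D$ indicates the addition of

- (A12) $[\alpha]p\vee[\beta]p\to[\alpha\cup\beta]p$, (A13) $\langle\alpha\cup\beta\rangle p\to\langle\alpha\rangle p\wedge\langle\beta\rangle p$.

The extensions proposed in [1] add one of the following two pairs:

- (A14) $[\alpha]p\to[\alpha][\alpha]p$ and (A15) $\langle\alpha\rangle\langle\alpha\rangle p\to\langle\alpha\rangle p$;
- (A16) $\langle\alpha\rangle p\to[\alpha]\langle\alpha\rangle p$ and (A17) $\langle\alpha\rangle[\alpha]p\to[\alpha]p$.

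Let $\mathbf L_{\mathbf{int}}$ and $\mathbf L^{\mathbf D}_{\mathbf{int}}$ be obtained from $\mathbf L_{\mathbf{par}}$ and $\mathbf L^{\mathbf D}_{\mathbf{par}}$ by adding (A14) alone.

**Proposition 2.** *The two proposed extensions of $\mathbf L_{\mathbf{par}}$ lie between $\mathbf L_{\mathbf{int}}$ and $\mathtt{Log}(\mathcal C_{\mathbf{int}})$. Those of $\mathbf L^{\mathbf D}_{\mathbf{par}}$ lie between $\mathbf L^{\mathbf D}_{\mathbf{int}}$ and $\mathtt{Log}(\mathcal C^{\mathbf{sta}}_{\mathbf{int}})$.*

*Proof.* By (A10) we have $[\alpha]p\to[\alpha]\langle\alpha\rangle[\alpha]p$, so (A17) yields (A14).

By [1, Propositions 2, 3, 6 and 7], the axioms of $\mathbf L_{\mathbf{par}}$ are valid in partitions, (A12) and (A13) are valid in prestandard frames, and the rules preserve validity. In an introspective partition, $\langle\alpha\rangle A$ holds at $s$ iff $A$ holds at some $Q(\alpha)$-predecessor of $s$. Hence (A14)–(A17) follow from transitivity of $Q(\alpha)$. ∎

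**Canonical model construction.** The next proof adapts the canonical model argument of [1,2].

**Proposition 3.** *A box formula outside $\mathbf L_{\mathbf{int}}$ is refuted in a linked model. A box formula outside $\mathbf L^{\mathbf D}_{\mathbf{int}}$ is refuted in a nested linked model.*

*Proof.* A *theory* is a set containing the logic and closed under modus ponens. If $\Gamma$ is a theory, so is $[\alpha]\Gamma=\{B:[\alpha]B\in\Gamma\}$.

Take the prime theories as states, ordered by inclusion, with the usual valuation. Put $\Gamma\,Q(\alpha)\,\Delta$ iff $[\alpha]\Gamma\subseteq\Delta$. By (A8) and (A14), this is a preorder containing inclusion. Axiom (A12) makes the model nested. By the prime extension lemma, a box formula holds at $\Gamma$ iff it belongs to $\Gamma$, and every non-theorem is omitted by some $\Gamma$. It remains to find links.

Suppose $[\alpha]\Gamma\subseteq\Delta$. By Zorn's lemma, choose a maximal theory $\Gamma'\supseteq\Gamma$ with $[\alpha]\Gamma'\subseteq\Delta$. By maximality:

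(†) for every $C\notin\Gamma'$ there is $B\notin\Delta$ with $C\to[\alpha]B\in\Gamma'$.

Since $\Delta$ is prime, (†) and monotonicity show that $\Gamma'$ is prime. Let
$$I=\{C\vee B:\ \langle\alpha\rangle C\notin\Gamma',\ B\notin\Delta\}.$$
By (A2) and (A4), the set $I$ is nonempty and closed under disjunction up to equivalence.

It is also disjoint from $[\alpha]\Gamma'$. Indeed, suppose $[\alpha](C\vee B)\in\Gamma'$ with $\langle\alpha\rangle C\notin\Gamma'$ and $B\notin\Delta$. By (†), there is $B'\notin\Delta$ with $\langle\alpha\rangle C\to[\alpha]B'\in\Gamma'$. Then (A5) gives $[\alpha](B\vee B')\in\Gamma'$. So $B\vee B'\in\Delta$, which is impossible.

Extend $[\alpha]\Gamma'$ to a prime theory $\Delta'$ disjoint from $I$. Taking $C=\bot$ shows that $\Delta'\subseteq\Delta$. Taking $B=\bot$ shows that $C\in\Delta'$ implies $\langle\alpha\rangle C\in\Gamma'$, whence $[\alpha]\Delta'\subseteq\Gamma'$ by (A11). Thus $(\Gamma',\Delta')$ is a link. ∎

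## 5 Results about counters

**Values.** Let $N_0=1$ and $N_{j+1}=2^{N_j}$. Fix $k\ge1$ and a deterministic one-tape Turing machine $M$, started on the first cell of a blank tape. Let $\Lambda_j=\{0,1\}$ for $j<k$, let $\Lambda_k$ be the alphabet in which configurations of $M$ are written, and let $\Lambda_{k+1}=\{\#\}$.

For $j\le k$, a *$j$-value* is a word $Y=Y(0)\cdots Y(N_j-1)$ over $\Lambda_j$.

- For $j<k$, we identify $j$-values with the numbers below $N_{j+1}$, written with the least significant bit first. The *initial* value is $0$, and the *successor* adds $1$ modulo $N_{j+1}$.
- The initial $k$-value is the initial configuration, and the successor is the next configuration. There is none if $M$ halts or leaves the $N_k$ cells.

These notions make sense for words of any length. Being initial, and the successor relation on pairs of words read in parallel, are recognized by deterministic automata of size polynomial in $|M|$.

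**Correct words.** The *letters* are $\rhd$, of *level* $-1$, and the pairs $(j,d)$ with $j\le k+1$ and $d\in\Lambda_j$, of level $j$ and with *symbol* $d$. Let $\mathrm{fol}(\sigma)$ be the set of letters whose level is $0$ or one more than the level of $\sigma$. A finite or infinite word $w_0w_1\cdots$ is *shaped* if $w_0=\rhd$ and always $w_{n+1}\in\mathrm{fol}(w_n)$.

For $0\le j\le k$, number the positions of level $j$ by $0,1,2,\dots$. The *address* of such a position is its number modulo $N_j$. The *block* of a position of level $j+1$ consists of the positions of level $j$ lying before it and after the previous position of level $j+1$, if there is one. Its *content* is the word formed by their symbols. Positions of level $0$ have empty content.

Consider the conditions:

- $(\mathrm I_j)$ A position has level $j+1$ iff the position just before it has level $j$ and address $N_j-1$.
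- $(\mathrm{II}_j)$ The first position of level $j+1$ has the initial $j$-value as content. The content of each later one is the successor of the content of the previous one.

Under $(\mathrm I_j)$, the block of each position of level $j+1$ runs through the addresses $0,\dots,N_j-1$ in order. A word is *$j$-correct* if it is shaped and satisfies $(\mathrm I_i)$ and $(\mathrm{II}_i)$ for all $i<j$. Nonempty prefixes of $j$-correct words are $j$-correct.

**Proposition 4.**

1. *For $1\le j\le k$, the content of a position of level $j$ in a $j$-correct word is its address.*
2. *For $j\le k+1$, an infinite $j$-correct word has infinitely many positions of level $j$.*
3. *An infinite $(k+1)$-correct word exists iff $M$ runs forever within $N_k$ cells.*

*Proof.* Item 1 follows from $(\mathrm{II}_{j-1})$. An infinite shaped word has infinitely many positions of level $0$, and Item 2 follows by induction using the conditions $(\mathrm I_i)$.

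In Item 3, necessity follows from Item 2 and $(\mathrm{II}_k)$. For sufficiency, put level $j+1$ after each position of level $j\le k$ and address $N_j-1$, and put level $0$ after every other position. Then fill the positions of each level $j\le k$ with the successive $j$-values. ∎

**Labelled words.** Let $j\le k$, let $u$ be a finite shaped word and let $Y$ be a $j$-value. We obtain $u[Y]$ by attaching the *label* $Y(v)$ to each position of level $j$ and address $v$.

A finite shaped word with labels on its positions of level $j$ is *good* if it is $\rhd$, or if both of the following hold.

- (a) Its last position has level $j+1$ iff the position just before has level $j$ and a content without $0$.
- (b) Suppose its last position has level $j+1$. Then the labels along the block of that position spell its content. If it is the first position of level $j+1$, this content is initial. Otherwise, the labels along the block of the previous position of level $j+1$ spell the successor of that previous position's content.

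The word is *discordant* if its last position has level $j+1$ and the labels along its block do not spell its content.

To follow these properties, it suffices to run a constant number of small automata on the current blocks, and to remember their last two outcomes and the last two levels. So we can construct, in time polynomial in $|M|+k$, a deterministic automaton $\mathcal A_j$ with sets of states $G_j$ and $D_j$ recognizing the good and the discordant words.

This automaton is in its initial state after reading $\rhd$. Its transitions are written $\delta_j(q,\sigma,d)$ with $d\in\Lambda_j$, and the label $d$ is ignored unless $\sigma$ has level $j$. Different automata have disjoint sets of states.

**Proposition 5.** *Let $j\le k$.*

1. *An infinite $j$-correct word is $(j+1)$-correct iff every nonempty finite prefix $u$ has a $j$-value $Y$ such that $u[Y]$ is good.*
2. *Let $u$ be $(j+1)$-correct, with last position of level $j+1$ and content $Z$. Then $u[Y]$ is good iff $Y=Z$, and discordant iff $Y\ne Z$.*

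*Proof.* By Proposition 4.1, or by $N_0=1$ when $j=0$, condition (a) holds for all prefixes iff $(\mathrm I_j)$ holds. Given $(\mathrm I_j)$, the labels along the block of every position of level $j+1$ spell $Y$. Condition (b) then says that $Y$ is the content of the last position and that $(\mathrm{II}_j)$ holds there. ∎

## 6 Results about three agents

**The formula.** Let $a,b_0,b_1$ be distinct agents. Write $\Box=[\{a\}]$ and $\Box_\varepsilon=[\{a,b_\varepsilon\}]$ for $\varepsilon\in\{0,1\}$. We use an atom for each letter, and the atoms $\pi_\varepsilon$, $g_j$, $\ell_{j,d}$, $m_{j,d}$ and $r_{q,\varepsilon}$.

Informally, $\pi_\varepsilon$ gives the parity of a position and $\ell_{j,d}$ gives its label. A state refuting $g_j$ is one at which a $j$-value has just been chosen. The formula $X_{q,\varepsilon}=\Box_\varepsilon r_{q,\varepsilon}$ says that the automaton state $q$ is excluded at the present position.

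Let $\Theta$ be the conjunction of all instances of the following formulas. Here $d,d'\in\Lambda_j$ and $d\ne d'$.

| | Formula | Range |
|---|---|---|
| (1) | $g_j\vee\Box\bigvee_d\ell_{j,d}$ | $j\le k$ |
| (2) | $\Box(\rhd\wedge\pi_0\to g_j)\to g_j$ | $j\le k+1$ |
| (3) | $\sigma\wedge\pi_\varepsilon\wedge\Box_\varepsilon(\pi_{1-\varepsilon}\wedge\bigvee\mathrm{fol}(\sigma)\to g_j)\to g_j$ | $j\le k+1$ |
| (4) | $g_j\to r_{q,\varepsilon}$ | $q$ in $\mathcal A_j$ |
| (5) | $\rhd\to X_{q,0}$ | $q$ not initial |
| (6) | $\sigma\wedge\pi_\varepsilon\wedge\ell_{j,d}\wedge\bigwedge\{X_{q',1-\varepsilon}:\delta_j(q',\sigma,d)=q\}\to X_{q,\varepsilon}$ | $\sigma\ne\rhd$, $q$ in $\mathcal A_j$ |
| (7) | $\pi_\varepsilon\wedge\bigwedge_{q\in G_i}X_{q,\varepsilon}\to g_j$ | $i<j\le k+1$ |
| (8) | $\sigma\wedge\pi_\varepsilon\wedge\ell_{j,d}\wedge\bigwedge_{q\in D_{j-1}}X_{q,\varepsilon}\to\Box m_{j,d}$ | $1\le j\le k$, $\sigma$ of level $j$ |
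| (9) | $m_{j,d}\wedge m_{j,d'}\to g_{j-1}$ | $1\le j\le k$ |
| (10) | $\ell_{j,d}\to\Box\neg\ell_{j,d'}$ | $j=0$ |

The box formula $A_{M,k}=\Box\Theta\to g_{k+1}$ is computable in time polynomial in $|M|+k$.

**Proposition 6.** *If $M$ runs forever within $N_k$ cells, then $A_{M,k}$ is refuted in a model on a forward confluent standard partition.*

*Proof.* Let $w$ be an infinite $(k+1)$-correct word. Let $S_j(n,Y)$ be the state of $\mathcal A_j$ after reading $(w_0\cdots w_n)[Y]$.

An *environment* is a sequence $\eta=((j_1,Y_1),\dots,(j_h,Y_h))$, where $k\ge j_1>\dots>j_h\ge0$ and each $Y_i$ is a $j_i$-value. Its *level* is $j_h$, or $k+1$ if it is empty.

The states are the triples $(\eta,n,\iota)$ with $n\in\mathbb N$ and $\iota\in\{\mathrm{new},\mathrm{old}\}$. The order consists of equality and the pairs
$$(\eta,n,\iota)\le(\eta',n,\mathrm{old}),\qquad\eta\text{ a prefix of }\eta'.$$
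Thus new states are minimal.

For every agent other than $b_0,b_1$, two states are related iff they have the same environment. For $b_\varepsilon$, their positions must in addition be equal or form a pair $\{n,n+1\}$ with $n\equiv\varepsilon\pmod2$. Groups are interpreted by intersection.

This is a standard partition. It is forward confluent, because related states remain related when both are replaced by their old copies in a longer environment.

At a state $(\eta,n,\iota)$, we define the valuation as follows.

- The only true letter is $w_n$, and $\pi_\varepsilon$ is true iff $n\equiv\varepsilon\pmod 2$.
- $\ell_{j,d}$ is true iff $\eta$ contains a pair $(j,Y)$ with $d=Y(v)$. Here $v$ is the address of $n$ if $n$ has level $j$, and $v=0$ otherwise.
- $g_j$ is false iff the state is new and $\eta$ has level $j$.
- For $q$ in $\mathcal A_j$, the atom $r_{q,\varepsilon}$ is false iff the state is new, $\eta$ ends with some $(j,Y)$, and $S_j(n',Y)=q$ for some $n'\in\{n-1,n\}\cap\mathbb N$ of parity $\varepsilon$.
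- For $j\ge1$, the atom $m_{j,d}$ is false iff $g_{j-1}$ is false and $\eta$ does not end with two pairs $(j,Z),(j-1,Y)$ such that $Z(Y)=d$.

The last three kinds of atoms are false only at minimal states, so the valuation is upward closed. For $n$ of parity $\varepsilon$ and $q$ in $\mathcal A_j$, we have:

(‡) $(\eta,n,\iota)$ refutes $X_{q,\varepsilon}$ iff some extension of $\eta$, possibly $\eta$ itself, ends with a pair $(j,Y)$ such that $S_j(n,Y)=q$.

We check that $\Theta$ holds everywhere. Formulas (1), (4), (5), (9) and (10) are immediate. Suppose that $(\eta,n,\mathrm{new})$ refutes $g_j$. Then $(\eta,0,\mathrm{new})$ and $(\eta,n+1,\mathrm{new})$ are the witnesses required by (2) and (3). For (7), extend $\eta$ by a pair $(i,Y)$ given by Proposition 5.1, and apply (‡).

For (6), suppose that $(\eta,n,\iota)$ satisfies $\sigma\wedge\pi_\varepsilon\wedge\ell_{j,d}$ and refutes $X_{q,\varepsilon}$. As $\eta$ already contains a pair $(j,Y)$, the extension in (‡) is $\eta$ itself. So $S_j(n,Y)=q$. Put $q'=S_j(n-1,Y)$. Then $\delta_j(q',\sigma,d)=q$, and $(\eta,n,\mathrm{new})$ refutes $r_{q',1-\varepsilon}$. Hence $(\eta,n,\iota)$ refutes $X_{q',1-\varepsilon}$.

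For (8), suppose that $n$ has level $j$ and address $v$, and that $(\eta,n,\iota)$ satisfies $\ell_{j,d}$ and refutes $\Box m_{j,d}$. Then $\eta$ contains a pair $(j,Z)$ with $Z(v)=d$. Moreover, some extension of $\eta$ ends with $(j,Z),(j-1,Y)$, where $Z(Y)\ne d$. Hence $Y\ne v$. By Propositions 4.1 and 5.2, $S_{j-1}(n,Y)\in D_{j-1}$. So the antecedent of (8) fails by (‡).

The new states with empty environment refute $g_{k+1}$, and hence refute $A_{M,k}$. ∎

**Proposition 7.** *If a nested linked model refutes $A_{M,k}$, then $M$ runs forever within $N_k$ cells, and the model has at least $N_k$ states.*

*Proof.* Write $Q,E$ for the relations of $\Box$, and $Q_\varepsilon,E_\varepsilon$ for those of $\Box_\varepsilon$. Then $Q_\varepsilon\subseteq Q$ and $E_\varepsilon\subseteq E$.

Some state satisfies $\Box\Theta$ and refutes $g_{k+1}$. Its $Q$-successors satisfy $\Theta$, and they are closed under $\le$, under $Q_\varepsilon$, and under taking links for $Q$ and $Q_\varepsilon$. We work among these states only.

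A *trace* of a word $w_0w_1\cdots$ is a sequence of states $x_0,x_1,\dots$ of the same length such that
$$x_n\models w_n\wedge\pi_{n\bmod2}\qquad\text{and}\qquad x_n\ Q_{n\bmod2}\ x_{n+1}.$$
Replacing the last state of a finite trace by a $\le$-successor gives a trace of the same word.

For $j\le k$ and a state $t$, let $Y^j_t$ be the set of pairs $(v,d)$ with the following property. Some finite $j$-correct word, whose last position has level $j$ and address $v$, has a trace whose last state $x$ satisfies $x\models\ell_{j,d}$ and $x\,Q\,t$. Clearly $t\,Q\,t'$ implies $Y^j_t\subseteq Y^j_{t'}$.

The core of the proof is the statement

$(\mathrm F_j)$ For every $t$ refuting $g_j$, the relation $Y^j_t$ is a partial function.

It says that labels depend only on addresses, however far apart the labelled states are.

**Claim 1.** *Suppose that $t$ refutes $g_j$, and that a $j$-correct word $u$ has a trace $x_0,\dots,x_n$ with $x_n\,Q\,t$. Then every address of a position of level $j$ in $u$ is in the domain of $Y^j_t$.*

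*Proof.* Let $h$ be such a position, and take a link $x_h\le x\,E\,t'\le t$. Since $t'$ refutes $g_j$, formula (1) gives $x\models\ell_{j,d}$ for some $d$. Moreover $x\,Q\,t$, and $x_0,\dots,x_{h-1},x$ is a trace. ∎

**Claim 2.** *Assume $(\mathrm F_j)$. Let $x_0,\dots,x_n$ be a trace of a $j$-correct word $u$, and let $x_n\,E\,t$, where $t$ refutes $g_j$. Let $Y$ be a $j$-value that agrees with $Y^j_t$ on the addresses of the positions of level $j$ in $u$. If $q$ is a state of $\mathcal A_j$ and $x_n$ refutes $X_{q,n\bmod2}$, then $\mathcal A_j$ is in state $q$ after reading $u[Y]$.*

*Proof.* We use induction on $n$. The case $n=0$ is (5). Let $n>0$ and $\varepsilon=n\bmod2$.

By (1), $x_n\models\ell_{j,d}$ for some $d$. If position $n$ has level $j$ and address $v$, then $(v,d)\in Y^j_t$, so $d=Y(v)$.

By (6), there is $q'$ with $\delta_j(q',u_n,d)=q$ such that $x_n$ refutes $X_{q',1-\varepsilon}$. Choose $s$ refuting $r_{q',1-\varepsilon}$ with $x_n\,Q_{1-\varepsilon}\,s$. By (4), $s$ refutes $g_j$. Since $x_{n-1}\,Q_{1-\varepsilon}\,x_n$, there is a link
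$$x_{n-1}\le x\ E_{1-\varepsilon}\ t'\le s.$$
Then $x\,E\,t'$, the state $t'$ refutes $g_j$, and $x$ refutes $X_{q',1-\varepsilon}$. Also, $x_0,\dots,x_{n-2},x$ is a trace of $u'=u_0\cdots u_{n-1}$.

We have $t\,Q\,s$ and $t'\,Q\,s$. So $Y^j_t$ and $Y^j_{t'}$ are both included in $Y^j_s$, which is a partial function by $(\mathrm F_j)$. By Claim 1, both are defined on the addresses of the positions of level $j$ in $u'$. Hence $Y$ agrees with $Y^j_{t'}$ on these addresses.

By induction, $\mathcal A_j$ is in state $q'$ after reading $u'[Y]$. It is therefore in state $q$ after reading $u[Y]$. ∎

**Claim 3.** *Let $j\le k+1$, assume $(\mathrm F_i)$ for all $i<j$, and let $z$ refute $g_j$. Then some infinite $j$-correct word $w$ has a trace. Moreover, $w$ can be chosen so that, for every $i<j$ and every position of level $i+1$ in $w$, there is a $Q$-successor $t$ of $z$ refuting $g_i$ such that $Y^i_t$ is the content of that position.*

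*Proof.* By (2) and (3), some infinite shaped word $w$ has a trace $x_0,x_1,\dots$ of $Q$-successors of $z$, all refuting $g_j$. We show by induction that $w$ is $j$-correct.

Suppose that $w$ is $i$-correct, with $i<j$. Fix $n$, and put $\varepsilon=n\bmod2$. By (7), $x_n$ refutes $X_{q,\varepsilon}$ for some $q\in G_i$. Take a $Q_\varepsilon$-successor $s$ of $x_n$ refuting $r_{q,\varepsilon}$, and a link $x_n\le x\,E_\varepsilon\,t\le s$. Then $x$ refutes $X_{q,\varepsilon}$, and $t$ refutes $g_i$ by (4).

By $(\mathrm F_i)$, we can extend $Y^i_t$ to an $i$-value $Y$. By Claim 2, $(w_0\cdots w_n)[Y]$ is good. As $n$ was arbitrary, Proposition 5.1 shows that $w$ is $(i+1)$-correct.

If position $n$ has level $i+1$, then $Y$ is its content by Proposition 5.2. Its block contains every address, so $Y^i_t=Y$ by Claim 1. ∎

**Claim 4.** *$(\mathrm F_j)$ holds for all $j\le k$.*

*Proof.* Suppose that $z$ refutes $g_0$ and that $Y^0_z$ contains $(0,0)$ and $(0,1)$. By (10), $z$ satisfies $\neg\ell_{0,0}$ and $\neg\ell_{0,1}$. This contradicts (1).

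Now let $j\ge1$ and assume $(\mathrm F_i)$ for all $i<j$. Suppose that $z$ refutes $g_j$ and that $Y^j_z$ contains $(v,d)$ and $(v,d')$, with $d\ne d'$.

The word given by Claim 3 has a position of level $j$ with content $v$, by Proposition 4. So some $Q$-successor $t$ of $z$ refutes $g_{j-1}$ and has $Y^{j-1}_t=v$. By (9), we may assume that $t$ refutes $m_{j,d}$.

Take a $j$-correct word $u$ and a trace $x_0,\dots,x_n$ of $u$ witnessing $(v,d)\in Y^j_z$. Since $x_n\,Q\,t$, there is a link $x_n\le x\,E\,t'\le t$. The state $x$ satisfies $u_n\wedge\pi_{n\bmod2}\wedge\ell_{j,d}$ and refutes $\Box m_{j,d}$. By (8), it refutes $X_{q,n\bmod2}$ for some $q\in D_{j-1}$.

Now $t'$ refutes $g_{j-1}$, and $Y^{j-1}_{t'}\subseteq Y^{j-1}_t=v$. Claims 1 and 2, applied at level $j-1$, show that $u[v]$ is discordant. But the last position of $u$ has content $v$. This contradicts Proposition 5.2. ∎

We can now apply Claim 3 with $j=k+1$. It gives an infinite $(k+1)$-correct word, so $M$ runs forever within $N_k$ cells. Each of the $N_k$ different $(k-1)$-values is the content of a position of level $k$ in that word, and so equals $Y^{k-1}_t$ for some state $t$. Hence there are at least $N_k$ states. ∎

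## 7 Results about one agent

**Tree problems.** A *tree problem* consists of a string $s_0\in\{0,1\}^m$ and three Boolean formulas defining binary relations $\mathrm{Next}_0$, $\mathrm{Next}_1$ and $\mathrm{Ok}$ on $\{0,1\}^m$. Write $\lambda$ for the empty word and $\sqsubseteq$ for the prefix order. A *solution* is a map $f:\{0,1\}^*\to\{0,1\}^m$ such that

- $f(\lambda)=s_0$;
- $\mathrm{Next}_e(f(\nu),f(\nu e))$ for all $\nu$ and $e\in\{0,1\}$;
- $\mathrm{Ok}(f(\mu),f(\nu))$ whenever $\mu\sqsubseteq\nu$.

**Proposition 8.** *Solvability of tree problems is ExpSpace-hard under polynomial-time reductions.*

*Proof.* By [3], ExpSpace is alternating exponential time. Consider a one-tape alternating machine in which every configuration has two successors, halting configurations being their own successors. Choose $n$, polynomial in the input length, such that all computations halt in fewer than $2^n$ steps within $2^n$ cells.

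A string describes one cell of the computation table. It gives the coordinates of the cell, its symbol, the three neighbouring symbols in the previous row (with end markers at the borders), and two choice bits. The first bit selects the transition from a universal configuration, and the second from an existential one. The string $s_0$ describes the first cell.

The relation $\mathrm{Next}_e$ moves to the next cell, row by row. It keeps both choice bits within a row, sets the first bit to $e$ when a new row begins, and leaves the other components free. At the last cell it repeats the string.

The relation $\mathrm{Ok}(s,s')$ requires two things. First, the symbol of $s'$ is not rejecting, and it agrees with the initial configuration (in the first row) or with the transition applied to the three reported symbols (in later rows). Second, if $s$ describes one of those three cells, then $s'$ reports its symbol correctly.

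Every branch of a solution lists an accepting computation, and both successors of each universal configuration occur. Conversely, an accepting strategy gives a solution. ∎

**The formula.** Let $\Box=[\alpha]$ for any one group $\alpha$. We use the atoms $b,c,h$ and $p_{i,d},q_{i,d}$, for $1\le i\le m$ and $d\in\{0,1\}$.

For a Boolean formula $\varphi(x,y)$ in negation normal form, obtain $\varphi(p,\Box q)$ by replacing each literal $x_i=d$ by $p_{i,d}$, and each literal $y_i=d$ by $\Box q_{i,d}$. Define $\varphi(\Box q,p)$ symmetrically. Put $\mathrm{Echo}=\bigwedge_i\bigvee_d(p_{i,d}\wedge\Box q_{i,d})$.

For a tree problem $P$, let $\Psi$ be the conjunction of

- (11) $(p_{i,0}\vee p_{i,1})\wedge\neg(p_{i,0}\wedge p_{i,1})\wedge\neg(\Box q_{i,0}\wedge\Box q_{i,1})$, for all $i$;
- (12) $(\mathrm{Echo}\to\Box(\mathrm{Next}_e(\Box q,p)\to b))\to b\vee\Box h$, for $e\in\{0,1\}$;
- (13) $(\mathrm{Echo}\to\Box c)\to b\vee\Box h$;
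- (14) $c\vee\Box\,\mathrm{Ok}(p,\Box q)$.

Let
$$B_P=\Box\Psi\wedge\neg\Box h\to\Box\Big(\bigwedge_ip_{i,s_0(i)}\to b\Big).$$

**Proposition 9.** *If $B_P$ is refuted in a linked model, then $P$ is solvable. If $P$ is solvable, then $B_P$ is refuted in a model on a standard introspective partition.*

*Proof.* **From a model to a solution.** Write $Q,E$ for the relations of $\Box$. Take a state $\rho$ that satisfies $\Box\Psi\wedge\neg\Box h$ and refutes the consequent of $B_P$. We work among its $Q$-successors. By (11), the atoms $p_{i,d}$ give each state a *name* in $\{0,1\}^m$, and names are constant along $\le$.

If $z\models\mathrm{Echo}$ and $z\,Q\,y$, then (11) shows that the formulas $\Box q_{i,d}$ true at $y$ spell exactly the name of $z$.

We construct states $t_\nu\,E\,u_\nu$ such that $t_\nu\models\neg\Box h$ and $u_\nu\not\models b$. We let $f(\nu)$ be the name of $u_\nu$. Since $u_\nu\,Q\,t_\nu$, the state $u_\nu$ then refutes $b\vee\Box h$.

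Some $Q$-successor of $\rho$ has name $s_0$ and refutes $b$. Let $(t_\lambda,u_\lambda)$ be a link from $\rho$ to that state.

Given $u_\nu$, formula (12) provides states $u_\nu\le z\,Q\,y$ such that $z\models\mathrm{Echo}$, $y\models\mathrm{Next}_e(\Box q,p)$ and $y\not\models b$. Let $(t_{\nu e},u_{\nu e})$ be a link from $t_\nu$ to $y$. Then $\mathrm{Next}_e(f(\nu),f(\nu e))$ holds and $u_\nu\,Q\,u_{\nu e}$.

It remains to prove:

(∗) If $x\,Q\,u_\nu$ and $x$ has name $s$, then $\mathrm{Ok}(s,f(\nu))$.

By (13), there are states $u_\nu\le z\,Q\,y$ with $z\models\mathrm{Echo}$ and $y\not\models c$. Take a link $x\le x'\,E\,y'\le y$. Since $y'$ refutes $c$, formula (14) gives $x'\models\mathrm{Ok}(p,\Box q)$. Every $\Box q_{i,d}$ true at $x'$ is true at $y$, and so agrees with $f(\nu)$. As $\mathrm{Ok}(p,\Box q)$ is monotone in these formulas, (∗) follows. Thus $f$ is a solution.

**From a solution $f$ to a model.** Introduce *clusters* $K_\nu$ and $T_\nu$ for all $\nu$, and $H_\nu$ for $\nu\neq\lambda$. The order $\preceq$ consists of equality and the pairs $K_\mu\preceq K_\nu,T_\nu,H_\nu$ with $\mu\sqsubseteq\nu$. The *members* of the clusters are as follows:

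- those of $K_\nu$ are the prefixes of $\nu$ and an extra element $\star$;
- those of $T_\nu$ are the members of $K_\nu$ and an extra element $\bullet$;
- those of $H_{\nu e}$ are $\nu$ and $\nu e$.

States are pairs $(C,x)$ with $x$ a member of $C$. Put $(C,x)\le(C',x')$ iff $C\preceq C'$ and $x=x'$. For every group, relate two states iff they have the same cluster. This is a standard partition.

Whenever $C\preceq C'$, some cluster between them contains the members of both. Take $C'$ itself, unless $C'=H_\nu\ne C$, in which case take $K_\nu$. Hence ${\le}\circ R(\alpha)\circ{\le}$ relates $(C,x)$ to $(C',x')$ iff $C\preceq C'$. This relation is transitive, so the partition is introspective.

Define the valuation as follows.

- $(C,\nu)$ has name $f(\nu)$, while $(C,\star)$ and $(C,\bullet)$ have name $s_0$.
- The atoms $q_{i,d}$ spell $f(\nu)$ in $T_\nu$ and in $H_{\nu e}$. They are false in the clusters $K_\nu$.
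- $h$ is true exactly in the clusters $H_\nu$.
- $b$ is false exactly at the states $(K_\nu,\nu)$ and $(H_\nu,\nu)$.
- $c$ is false exactly at the states $(T_\nu,\bullet)$.

This valuation is upward closed. Since $T_\nu$ and $H_\nu$ are maximal, $\Box q_{i,d}$ and $\Box h$ hold exactly where $q_{i,d}$ and $h$ hold. Formula (11) is clear.

The formula $b\vee\Box h$ fails only at the states $(K_\nu,\nu)$. There, the witnesses for (12) are $(H_{\nu e},\nu)$ and $(H_{\nu e},\nu e)$, and those for (13) are $(T_\nu,\nu)$ and $(T_\nu,\bullet)$. Formula (14) holds because every name in $T_\nu$ is $f(\mu)$ for some $\mu\sqsubseteq\nu$.

Finally, $\star$ belongs to no $H_\nu$, so $(K_\lambda,\star)\models\neg\Box h$. This state is related to $(K_\lambda,\lambda)$, and therefore refutes $B_P$. ∎

## 8 Complexity and size of countermodels

For comparison, we first record a routine upper bound for the logics without introspection.

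**Proposition 10.** *$\mathbf L_{\mathbf{par}}$ and $\mathbf L^{\mathbf D}_{\mathbf{par}}$ are in ExpTime.*

*Proof.* By [1, Propositions 13, 17, 18, 27 and 28], $\mathbf L_{\mathbf{par}}$ is the logic of the frames with reflexive and symmetric relations, and $\mathbf L^{\mathbf D}_{\mathbf{par}}$ is the logic of the prestandard ones among them.

We translate into propositional dynamic logic with converse, which is in ExpTime [10]. Interpret $\le$ by $l^*$ and each atom $p$ by $[l^*]p$. Interpret $R(\alpha)$ by the reflexive symmetric closure of $r_\alpha$ in the first case, and of $\bigcup_{\beta\supseteq\alpha}r_\beta$ in the second. Exactly the required models arise in this way. As $\mathbf{Ag}$ is fixed, the truth conditions give a linear translation. ∎

The class Tower consists of the problems decidable in time $N_{e(n)}$ for some elementary function $e$. Hardness refers to elementary many-one reductions, and a Tower-hard problem is not elementary [8]. By Proposition 2, the next result covers both proposed extensions of $\mathbf L^{\mathbf D}_{\mathbf{par}}$, as well as $\mathtt{Log}(\mathcal C^{\mathbf{sta}}_{\mathbf{int}})$.

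**Proposition 11 (Three agents).** *Suppose that $|\mathbf{Ag}|\ge3$, and let $\mathbf L$ be any set of formulas with $\mathbf L^{\mathbf D}_{\mathbf{int}}\subseteq\mathbf L\subseteq\mathtt{Log}(\mathcal C^{\mathbf{sta}}_{\mathbf{fc}})$.*

1. *Membership in $\mathbf L$ is Tower-hard, already for box formulas with three modalities.*
2. *For every $k\ge1$, there is a box formula outside $\mathbf L$, of size polynomial in $k$, whose countermodels on prestandard introspective partitions all have at least $N_k$ states.*

*Proof.* By Propositions 3, 6 and 7, $A_{M,k}\notin\mathbf L$ iff $M$ runs forever within $N_k$ cells.

Take a problem in Tower and an input $x$. Let $M$ write $x$, run the decision procedure, halt if it accepts, and loop in place if it rejects. Choose $k$, elementary in $|x|$, such that $N_k$ bounds the space used. Then $x$ is accepted iff $A_{M,k}\in\mathbf L$. This proves Item 1.

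For Item 2, take a machine that loops in place, and apply Propositions 1 and 7. ∎

The next result covers all four proposed extensions and both conjectured frame classes.

**Proposition 12 (One agent).** *For any finite nonempty $\mathbf{Ag}$, let $\mathbf L$ be any set of formulas with $\mathbf L_{\mathbf{int}}\subseteq\mathbf L\subseteq\mathtt{Log}(\mathcal C^{\mathbf{sta}}_{\mathbf{int}})$.*

1. *Membership in $\mathbf L$ is ExpSpace-hard under polynomial-time reductions, already for box formulas with one modality.*
2. *For every $n\ge1$, there is such a formula outside $\mathbf L$, of size polynomial in $n$, whose countermodels on introspective partitions all have at least $2^{2^n}$ states.*

*Proof.* By Propositions 3 and 9, $B_P\notin\mathbf L$ iff $P$ is solvable. Item 1 follows from Proposition 8, since ExpSpace is closed under complement.

For Item 2, let strings code triples $(\phi,i,d)$ with $\phi,d\in\{0,1\}$ and $0\le i\le2^n$, and let $s_0=(0,0,0)$. In phase $\phi=0$, the relation $\mathrm{Next}_e$ increments $i$ and sets $d=e$, until $i=2^n$. Phase $1$ then runs through $i=1,\dots,2^n$ with $d$ free, and repeats its last string. The relation $\mathrm{Ok}$ says that strings with the same $i$ have the same $d$. This problem $P$ is solvable.

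Given a countermodel of $B_P$, use Proposition 1 and construct the states $u_\nu$ as in Proposition 9. Suppose that $u_\nu=u_{\nu'}$, where $\nu$ and $\nu'$ have length $2^n$ and differ in bit $i$. Then $u_{\nu0^i}$ has $Q$-predecessors named $(0,i,0)$ and $(0,i,1)$. Its own name has second component $i$, which contradicts (∗). So the $2^{2^n}$ states $u_\nu$ with $\nu$ of length $2^n$ are distinct. ∎

## 9 Conclusion

For three or more agents, the single axiom (A14) takes $\mathbf L^{\mathbf D}_{\mathbf{par}}$ from exponential time to beyond every elementary bound. Thus no elementary decision procedure, and no filtration with an elementary bound, can extend to the introspective systems with distributed knowledge proposed in [1]. Two questions remain.

Firstly, we have not proved that either lower bound is tight. One may ask whether $\mathbf L^{\mathbf D}_{\mathbf{int}}$ is in Tower, and whether the one-agent logic $\mathbf L_{\mathbf{int}}$ is in ExpSpace.

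Secondly, Proposition 7 uses two relations $Q_0$ and $Q_1$ inside a third relation $Q$. It therefore needs both distributed knowledge and three agents. One may ask whether the logic is elementary when either is missing.
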